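# LOWER BOUNDS FOR BAYES ERROR ESTIMATION AT ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Antos, Devroye and Györfi proved that, given any estimate $\phi_n$ of the Bayes error $L^*$ and any sequence $a_n\to0$, some distribution has $\mathbf E|\phi_n-L^*|\ge a_n$ infinitely often. We determine how often. Every estimate admits a single distribution with

$$\mathbf E|\phi_n-L^*|>a_n\quad\text{for all } n\ge1$$

if and only if $\sum a_n<1/4$. For nonincreasing $a_n$, the bound can be forced on a set of sample sizes of density one if and only if $\sum a_n/n<\infty$. For every $a_n\to0$ it can be forced on a set of upper density one. The asymptotic statements also hold with probability one, and they remain sharp among strongly universally consistent estimates. Finally, when $X$ is nonatomic, every closed family of lower bounds that is valid for estimates which ignore the data is valid, up to arbitrarily small terms, for all estimates.

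**INDEX TERMS.** Statistical pattern recognition, Bayes error, nonparametric estimation, individual lower bounds, rates of convergence, universal consistency.

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. pairs in $\mathbb R^d\times\{0,1\}$, and let $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$. The distribution of $(X,Y)$ is identified with the pair $(\mu,\eta)$, where $\mu$ is the law of $X$ and $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. No classifier errs with probability less than the Bayes error

$$L^*=\inf_g\mathbf P\{g(X)\ne Y\}=\mathbf E\min\{\eta(X),1-\eta(X)\},$$

so one would like to learn this number from the data. An *estimate* is a sequence of measurable real functions $\phi_n=\phi_n(D_n)$, and its risk is

$$R_n=\mathbf E|\phi_n-L^*|.$$

It is *strongly universally consistent* if $\phi_n\to L^*$ with probability one for every distribution.

The classical estimates measure the error of a consistent classifier, and inherit the slow convergence found by Cover (1968) and Devroye (1982). No other method escapes it. Part (a) below is Theorem 8.5 of Devroye, Györfi and Lugosi (1996), and part (b) is the main theorem of Antos, Devroye and Györfi (1999). We write $\mathbb N=\{1,2,\ldots\}$.

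**THEOREM 1.** *Let $\{\phi_n\}$ be an estimate.*

*(a) Given $n$ and $\epsilon>0$, some distribution has $R_n\ge1/4-\epsilon$.*

*(b) Given positive numbers $a_n\to0$, some distribution on $\mathbb N\times\{0,1\}$ has $R_n\ge a_n$ for infinitely many $n$.*

Results of type (b) were later proved for the entropy and other functionals by Antos and Kontoyiannis (2001), and for the minimum mean squared error by Devroye, Schäfer, Györfi and Walk (2003). For finite-sample lower bounds in the spirit of (a), see Jiao, Han, Fischer-Hwang and Weissman (2017) and Müller, Luo and Barber (2025).

Theorem 1 leaves open the possibility that, for each fixed distribution, the bad sample sizes are extremely rare. In classification and density estimation this is not so: arbitrarily slow rates can be forced at all $n$ (Devroye, Györfi and Lugosi, 1996, Theorem 7.2; Birgé, 1986; Devroye, 1995). The Bayes error behaves differently. Antos, Devroye and Györfi observed that a fixed listing of the dyadic rationals comes within $c/n$ of $L^*$ infinitely often, so (b) cannot hold at all $n$ for arbitrary $a_n$. We know of no earlier result that says for which $a_n$ it does. Our main theorem gives the exact condition.

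**THEOREM 2.** *Let $a_1,a_2,\ldots$ be nonnegative. If $\sum_n a_n<1/4$, there is a distribution $\mu$ on $\mathbb N$, depending only on $\{a_n\}$, such that for every estimate some $\eta:\mathbb N\to\{0,1/2,1\}$ gives*

$$R_n>a_n\quad\text{for all } n\ge1.\tag{1}$$

*If $\sum_na_n\ge1/4$, there is an estimate for which no distribution on $\mathbb R^d\times\{0,1\}$ satisfies (1).*

This contains both parts of Theorem 1. For (a), take a sequence with one nonzero term. For (b), keep a subsequence with sum less than $1/4$ and replace the other terms by zero.

When $\sum a_n$ diverges, an estimate can be accurate at infinitely many sample sizes. The next theorem limits their number.

**THEOREM 3.** *Let $a_n,w_n\ge0$ satisfy $\sum_nw_na_n<\infty$, and let $\epsilon>0$. There is a distribution $\mu$ on $\mathbb N$ such that for every estimate some $\eta:\mathbb N\to\{0,1/2,1\}$ gives*

$$\sum_{n=1}^\infty w_n\,\mathbf P\{|\phi_n-L^*|\le a_n\}\le4\sum_{n=1}^\infty w_na_n+\epsilon.$$

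The lower and upper density of $S\subset\mathbb N$ are the lower and upper limit of $|S\cap[1,N]|/N$. Consider the sets of sample sizes at which the estimate is accurate, in the mean and along the observed sequence:

$$G=\{n:R_n\le a_n\},\qquad\widetilde G=\{n:|\phi_n-L^*|\le a_n\}.$$

**COROLLARY.** *Let $a_n>0$ and $a_n\to0$. For every estimate there is a distribution on $\mathbb N\times\{0,1\}$ under which $G$, and with probability one $\widetilde G$,*

*(a) is finite, if $\sum a_n<\infty$;*

*(b) has density zero, if $\sum a_n/n<\infty$;*

*(c) has lower density zero, with no further condition.*

Thus, under the hypothesis of Theorem 1(b), "infinitely often" can always be replaced by "on a set of upper density one".

The dyadic listing does not converge, and one might expect that consistent estimates can be made arbitrarily slow at all large $n$. This is false. The conditions of the Corollary are needed for them too.

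**THEOREM 4.** *Let $a_n>0$ and $a_n\to0$. In each of the following cases there is a strongly universally consistent estimate such that, for every distribution on $\mathbb R^d\times\{0,1\}$, the conclusion holds for $S=G$ and, with probability one, for $S=\widetilde G$.*

*(a) If $0\le w_n\le1$ and $\sum w_na_n=\infty$, then $\sum_{n\in S}w_n=\infty$. In particular, if $\sum a_n=\infty$, then $S$ can be made infinite.*

*(b) If $a_n$ is nonincreasing and $\sum a_n/n=\infty$, then $S$ has upper density one.*

For example, the error $1/(n\log^2n)$ can be forced at all large $n$, but $1/(n\log n)$ cannot. The error $1/\log^2n$ can be forced on a set of density one, but $1/\log n$ cannot be forced even on a set of positive lower density.

The threshold $1/4$ in Theorem 2 is the one that applies to a statistician who has no data. For nonatomic $\mu$ this is an instance of a general principle.

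**THEOREM 5.** *Let $\mu$ be any nonatomic distribution on $\mathbb R^d$, and let $\mathcal A\subset[0,1/2]^{\mathbb N}$ be closed in the product topology. The following are equivalent.*

*(i) For all constants $b_n\in[0,1/2]$ there are $\theta\in[0,1/2]$ and $a\in\mathcal A$ such that $|b_n-\theta|\ge a_n$ for all $n$.*

*(ii) For every estimate and all numbers $\epsilon_n>0$ there are $\eta$ and $a\in\mathcal A$ such that, under $(\mu,\eta)$, $R_n\ge a_n-\epsilon_n$ for all $n$.*

A typical $\mathcal A$ consists of the sequences that dominate a given rate with at most $s_N$ exceptions among the first $N$ terms, for every $N$.

We use the blocks of mass $2^{-k}$ of Antos, Devroye and Györfi (1999), and their idea of sweeping through the possible values of $L^*$. Random labelings are a standard device (Devroye, 1982), and averaging over the parameter to bound the chance of a lucky estimate is familiar from the study of superefficiency (Le Cam, 1953). Our construction differs in that the labels of each block are selected as a function of the earlier blocks, so that a union bound over all sample sizes can replace Fatou's lemma.

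Two further steps have analogues in computability theory. The proof of Theorem 5 follows the leftmost-path construction of a random real (see Downey and Hirschfeldt, 2010). Lemma 3 is in the spirit of the nondeficiency stages of Dekker (1954); see also Hertling, Hölzl and Janicki (2023) on approximations that are accurate infinitely often. No result from these works is needed below.

## 2. Proof of Theorem 2.

Moving $\phi_n$ to the nearest point of $[0,1/2]$ never increases $|\phi_n-L^*|$, so in all lower bounds we assume $\phi_n\in[0,1/2]$. Write $Pf$ for the expectation of $f(D_n)$ when the sample is drawn from $P$. If $P=(\mu,\eta)$, $P'=(\mu,\eta')$ and $0\le f\le1$, then coupling the two samples gives

$$|Pf-P'f|\le n\,\mu\{\eta\ne\eta'\}.\tag{2}$$

The first lemma lowers the Bayes error while hardly changing the means of finitely many given statistics.

**LEMMA 1.** *Let $P=(\mu,\eta)$. Suppose that $\eta=1/2$ on a set $B$ which is a disjoint union of cells $C_1,\ldots,C_\ell$, each of measure at most $1/\ell$. Let $h:B\to[0,1/2]$ be measurable. For $z\in\{-1,1\}^\ell$, let $P^z$ be obtained by changing $\eta$ to $1/2+z_ih$ on $C_i$, $1\le i\le\ell$. If $f_1,\ldots,f_K$ are $[0,1]$-valued functions of $D_N$, then for some $z$,*

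$$\max_{s\le K}|P^zf_s-Pf_s|\le N\sqrt{2K/\ell}.$$

**PROOF.** Let $Z$ be uniform on $\{-1,1\}^\ell$. Let $Q$ be the law of a sample of size $2N$ obtained by drawing $Z$ and then sampling from $P^Z$. The points $X_1,\ldots,X_{2N}$ have the same law under $Q$ as under $P$. Given these points, if no cell contains two of them, the labels also have the same conditional law. So the two laws of the sample differ in total variation by at most

$$\binom{2N}2\sum_i\mu(C_i)^2\le\frac{2N^2}{\ell}.$$

Fix $s$ and put $c=Pf_s$. Split the sample into halves $D',D''$, and let $F=(f_s(D')-c)(f_s(D'')-c)$. The values of $F$ lie in $[-c(1-c),\max\{c,1-c\}^2]$, an interval of length at most one. The mean of $F$ is zero under $P$, and it is $\mathbf E_Z(P^Zf_s-c)^2$ under $Q$. Hence

$$\mathbf E_Z\sum_{s=1}^K(P^Zf_s-Pf_s)^2\le\frac{2KN^2}\ell,$$

and some value of $Z$ has the required property. ∎

Except in Remark 2 we take $h\equiv1/2$, so that the new $\eta$ is $\{0,1\}$-valued on $B$.

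Given integers $0=n_0<n_1<n_2<\cdots$, define $k(n)=k$ for $n_k<n\le n_{k+1}$. If $c_n\ge0$ is summable and $\gamma>0$, we may choose these integers so that $\sum_{n>n_k}c_n\le\gamma4^{-k}$ for $k\ge1$. Then

$$\sum_n2^{k(n)}c_n\le\sum_nc_n+\gamma.\tag{3}$$

For $u\in\{0,1\}^{\mathbb N}$, put $u|k=(u_1,\ldots,u_k)$ and $\theta(u)=\sum_{k\ge1}u_k2^{-k-1}$. The next lemma builds a family in which the behavior of an estimate at time $n$ depends, up to a prescribed error, on only $k(n)$ binary digits of the Bayes error.

**LEMMA 2.** *Let $\{n_k\}$, positive integers $K_n$ and numbers $\epsilon_n>0$ be given. There is a distribution $\mu$ on $\mathbb N$ with the following property. For each $n$, let $\mathcal F_n$ be any set of at most $K_n$ functions of $D_n$ with values in $[0,1]$. Then there are distributions $P_v$, indexed by the finite and infinite binary strings $v$, all with marginal $\mu$ and with $\eta\in\{0,1/2,1\}$, such that for every infinite string $u$ we have $L^*(P_u)=\theta(u)$ and*

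$$|P_uf-P_{u|k(n)}f|\le\epsilon_n\qquad(n\ge1,\ f\in\mathcal F_n).\tag{4}$$

**PROOF.** For $k\ge1$, choose an integer $\ell_k$ with

$$n_k\sqrt{2(K_1+\cdots+K_{n_k})/\ell_k}\le2^{-k}\min_{n\le n_k}\epsilon_n.$$

Partition $\mathbb N$ into blocks $B_k$ of $\ell_k$ points, and give each point of $B_k$ the mass $2^{-k}/\ell_k$. This defines $\mu$.

For the empty string take $\eta\equiv1/2$. Suppose that $v$ has length $k-1$ and that $P_v$ has been defined, with $\eta=1/2$ on $B_k\cup B_{k+1}\cup\cdots$. Put $P_{v1}=P_v$. To obtain $P_{v0}$, apply Lemma 1 to $P_v$, with the points of $B_k$ as cells, $N=n_k$, and the functions in $\mathcal F_1\cup\cdots\cup\mathcal F_{n_k}$. For every $u$ we then have

$$|P_{u|k}f-P_{u|(k-1)}f|\le2^{-k}\epsilon_n\qquad(n\le n_k,\ f\in\mathcal F_n).\tag{5}$$

Let $P_u$ agree with $P_{u|k}$ on $B_k$, for every $k$. On $B_k$ its $\eta$ equals $1/2$ if $u_k=1$, and is $\{0,1\}$-valued if $u_k=0$. Thus $L^*(P_u)=\theta(u)$. By (2), $P_{u|k}f\to P_uf$ as $k\to\infty$. Since $n\le n_k$ whenever $k>k(n)$, summing (5) over these $k$ gives (4). ∎

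Let $U$ be a sequence of independent fair bits. Given $U|k$, the variable $\theta(U)$ is uniform on an interval of length $2^{-k-1}$. So for any function $t$ of $U|k$ and any $r\ge0$,

$$\mathbf P_U\big\{|\theta(U)-t|\le r\ \big|\ U_1,\ldots,U_k\big\}\le2^{k+2}r.\tag{6}$$

*The case $\sum a_n<1/4$.* Choose $\epsilon_n>0$ so that the numbers $c_n=a_n+\epsilon_n$ still have sum less than $1/4$. By (3), choose $\{n_k\}$ with $\sum_n2^{k(n)}c_n<1/4$. Lemma 2 with $K_n=1$ provides $\mu$.

Given an estimate, take $\mathcal F_n=\{\phi_n\}$ and put $b_n(u)=P_{u|k(n)}\phi_n$. By (6),

$$\mathbf P_U\{|b_n(U)-\theta(U)|\le c_n\text{ for some }n\}\le4\sum_n2^{k(n)}c_n<1.$$

Hence some $u$ has $|b_n(u)-\theta(u)|>c_n$ for all $n$. Under $P_u$, Jensen's inequality and (4) give

$$R_n\ge|P_u\phi_n-\theta(u)|>c_n-\epsilon_n=a_n\quad\text{for all }n.$$

*The case $\sum a_n\ge1/4$.* We use the following covering fact.

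> (C) If finitely or countably many numbers $r_i\ge0$ have sum at least $1/4$, there are centers $b_i\in[0,1/2]$ such that the intervals $[b_i-r_i,b_i+r_i]$ cover $[0,1/2]$.

To see this, pick $i_0$ with $r_{i_0}>0$ and place that interval at $[1/2-2r_{i_0},1/2]$. Lay the others end to end, starting from $0$. They cover $[0,1/2-2r_{i_0})$. Finally, move any center lying outside $[0,1/2]$ to the nearest endpoint.

Apply (C) with $r_n=a_n$, and let $\phi_n\equiv b_n$. For every distribution, some $n$ has $R_n=|b_n-L^*|\le a_n$. This proves Theorem 2. ∎

## 3. Proof of Theorem 3 and of the Corollary.

Choose $\delta_n>0$ with $\sum w_n\delta_n\le\epsilon/9$, and a finite set $\Gamma_n$ that comes within $\delta_n$ of every point of $[0,1/2]$. Choose $\{n_k\}$ so that (3) holds with $c_n=w_n(a_n+\delta_n)$ and $\gamma=\epsilon/9$. Lemma 2, with $K_n=|\Gamma_n|$ and $\epsilon_n=\delta_n/K_n$, provides $\mu$.

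Given an estimate, let $\psi_n$ be the point of $\Gamma_n$ nearest to $\phi_n$, taking the smaller one in case of a tie. Let $\mathcal F_n$ consist of the indicators of the events $\{\psi_n=t\}$, $t\in\Gamma_n$. By (4),

$$
\begin{aligned}
P_u\{|\phi_n-\theta(u)|\le a_n\}
&\le\sum_{t\in\Gamma_n}P_u\{\psi_n=t\}\,I_{\{|t-\theta(u)|\le a_n+\delta_n\}}\\
&\le\delta_n+\sum_{t\in\Gamma_n}P_{u|k(n)}\{\psi_n=t\}\,I_{\{|t-\theta(u)|\le a_n+\delta_n\}}.
\end{aligned}
$$

Call the last expression $H_n(u)$. The probabilities in it sum to one and depend only on $u|k(n)$. Therefore (6) gives $\mathbf E_UH_n(U)\le\delta_n+2^{k(n)+2}(a_n+\delta_n)$, and

$$\mathbf E_U\sum_nw_nH_n(U)\le\frac\epsilon9+4\Big(\sum_nw_na_n+\frac{2\epsilon}9\Big)=4\sum_nw_na_n+\epsilon.$$

For some $u$ the sum is at most its mean, and $P_u$ is the distribution required in Theorem 3. ∎

For the Corollary, suppose that $\sum w_na_n<\infty$, and apply Theorem 3 to the sequence $2a_n$. We obtain a distribution with

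$$\sum_nw_n\mathbf P\{|\phi_n-L^*|\le2a_n\}<\infty.$$

By Markov's inequality, the probability is at least $1/2$ when $n\in G$. It is also at least $\mathbf P\{n\in\widetilde G\}$. So $\sum_{n\in S}w_n<\infty$ for $S=G$ and, with probability one, for $S=\widetilde G$. It remains to choose the weights.

For (a), take $w_n=1$.

For (b), take $w_n=1/n$. By Kronecker's lemma, a set $S$ with $\sum_{n\in S}1/n<\infty$ has density zero.

For (c), use $a_n\to0$ to find integers $M_j\ge2^j$ with $a_1+\cdots+a_{M_j}\le2^{-j}M_j$, and put $w_n=\sum_{j:M_j\ge n}1/M_j$. Then $\sum w_na_n\le1$, and

$$\sum_j\frac{|S\cap[1,M_j]|}{M_j}=\sum_{n\in S}w_n<\infty.$$

The terms on the left tend to zero, so $S$ has lower density zero. ∎

**REMARK 1.** When $\eta\in\{0,1/2,1\}$, the minimum mean squared error $\mathbf E(Y-\eta(X))^2$ equals $L^*/2$, and the conditional entropy of $Y$ given $X$ equals $2L^*$ bits. So the Corollary holds for these functionals as well. For binary $Y$, Theorem 2 holds for them with thresholds $1/8$ and $1/2$, respectively. The converse parts follow by rescaling (C).

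**REMARK 2.** The lower bounds of Theorems 2 and 3 also hold with $X$ uniform on $[0,1]$ and $\eta$ continuous. Fix $\kappa\in(0,1)$. In Lemma 2, let the $B_k$ be consecutive intervals of lengths $m_k=(1-\kappa)2^{-k}+\kappa/(k(k+1))$, each cut into $\ell_k$ equal cells. On $B_k$ use a continuous $h$ that vanishes at the endpoints of the cells and satisfies

$$0\le h\le\min\{1/2,\,2^{-k}/m_k\},\qquad\int_{B_k}h=(1-\kappa)2^{-k-1}.$$

Such an $h$ exists because the prescribed integral is strictly less than $\min\{m_k/2,2^{-k}\}$. Since $2^{-k}/m_k\to0$, each resulting $\eta$ is continuous on $[0,1]$, with $\eta(1)=1/2$. Now $L^*(P_u)=\kappa/2+(1-\kappa)\theta(u)$. The only change in the proofs is a factor $1/(1-\kappa)$ in (6), which is absorbed by taking $\kappa$ small.

## 4. Proof of Theorem 4.

We first show that any sequence of guesses can be made consistent while keeping its accuracy on infinitely many long stretches of time.

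**LEMMA 3.** *Let $N_1<N_2<\cdots$ be integers with $N_j\ge j^8$, put $S_j=\{n:N_j<n\le N_{j+1}\}$, and let $b_n\in[0,1/2]$. There is a strongly universally consistent estimate with the following property. For every distribution on $\mathbb R^d\times\{0,1\}$ there is an infinite set $\mathcal J\subset\mathbb N$ such that, for all $j\in\mathcal J$ and $n\in S_j$,*

$$\mathbf P\{|\phi_n-L^*|>|b_n-L^*|\}\le e^{-\sqrt n},\qquad R_n\le|b_n-L^*|+e^{-\sqrt n}.\tag{7}$$

**PROOF.** Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\ldots$ of $\mathbb R^d$ that generate the Borel sets, with $|\mathcal P_j|\le j$. At most $2^j$ classifiers are constant on the cells of $\mathcal P_j$. Let $\lambda_j$ be their smallest error probability, and let $\widehat\lambda_{j,n}$ be their smallest empirical error on $D_n$. Both numbers lie in $[0,1/2]$ and are nonincreasing in $j$. We have $\lambda_j=\mathbf E\min\{\eta_j,1-\eta_j\}$, where $\eta_j$ is the conditional expectation of $\eta(X)$ given the cell of $\mathcal P_j$ that contains $X$. By martingale convergence, $\lambda_j\downarrow L^*$.

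For $n\le N_2$ put $\phi_n=b_n$. For $n\in S_j$ with $j\ge2$, form the interval

$$J_n=\big[\widehat\lambda_{j,n}+1/j,\ \widehat\lambda_{j-1,n}+5/j\big].$$

It has positive length. Let $\rho_n$ be the largest of the numbers $1,1/2,1/4,\ldots$ that has an integer multiple in $J_n$. Define $\phi_n$ as the point nearest to $b_n$ in

$$I_n=\big[\widehat\lambda_{j,n}-\rho_n-1/j,\ \widehat\lambda_{j,n}+1/j\big]\cap[0,1/2].$$

Now fix a distribution. For $n\in S_j$, let $\Omega_n$ be the event that every classifier constant on the cells of $\mathcal P_j$ has empirical error within $1/(2j)$ of its error probability. By Hoeffding's inequality and $j\le n^{1/8}$,

$$\mathbf P\{\Omega_n^c\}\le2^{j+1}e^{-n/(2j^2)}\le e^{-\sqrt n}\tag{8}$$

for all large $n$. On $\Omega_n$ we have $|\widehat\lambda_{i,n}-\lambda_i|\le1/(2j)$ for $i=j-1,j$. Put $x_j=\lambda_j+2/j$, which decreases strictly to $L^*$. Since $2/(j-1)\le4/j$, on $\Omega_n$ we have

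$$[x_j,x_{j-1}]\subset J_n\subset\big(L^*,\ \lambda_{j-1}+6/j\big].\tag{9}$$

Let $q_k$ be the least multiple of $2^{-k}$ that is strictly greater than $L^*$.

*Consistency.* By (8) and the Borel–Cantelli lemma, with probability one $\Omega_n$ occurs for all large $n$. For each fixed $k$, (9) then gives $J_n\subset(L^*,q_k)$ eventually, and so $\rho_n<2^{-k}$ eventually. Thus $\rho_n\to0$, both endpoints of $I_n$ tend to $L^*$, and $\phi_n\to L^*$.

*The set $\mathcal J$.* Let $j_0$ be any index so large that (8) holds for $n>N_{j_0}$. Choose $k$ with $q_k<x_{j_0}$, and let $j$ be the first index with $x_j\le q_k$. Then $j>j_0$ and $q_k\in[x_j,x_{j-1}]$. For $n\in S_j$, on $\Omega_n$, (9) gives $q_k\in J_n$. Consequently

$$\rho_n\ge2^{-k}\ge q_k-L^*\ge\lambda_j-L^*,$$

and

$$\widehat\lambda_{j,n}-\rho_n-1/j\le\lambda_j-\rho_n\le L^*\le\lambda_j\le\widehat\lambda_{j,n}+1/j.$$

So $L^*\in I_n$ on $\Omega_n$, and projecting $b_n$ onto $I_n$ does not increase its distance from $L^*$. Together with (8) and $|\phi_n-L^*|\le1/2$, this gives (7) on $S_j$. The index $j$ is nonrandom and $j_0$ was arbitrarily large, so the lemma follows. ∎

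For the estimate of Lemma 3, consider the nonrandom set

$$T=\Big\{n\in\bigcup_{j\in\mathcal J}S_j:\ |b_n-L^*|\le a_n-e^{-\sqrt n}\Big\}.$$

By (7), $T\subset G$. By (7) and the Borel–Cantelli lemma, $T\setminus\widetilde G$ is finite with probability one. It therefore suffices to choose $\{N_j\}$ and $\{b_n\}$ so that $T$ is large for every value of $L^*$ and every infinite $\mathcal J$. We start from $N_1=1$, and set to zero every $b_n$ not specified below.

*Part (a).* Put $r_n=\min\{1/4,(a_n-e^{-\sqrt n})_+\}$. Then $\sum w_nr_n=\infty$. Given $N_j$, choose $N_{j+1}\ge(j+1)^8$ with $\sum_{n\in S_j}w_nr_n\ge2$. For $i\ge0$, let

$$W_i=\{n\in S_j:r_n>0,\ 2^{-i-1}<w_n\le2^{-i}\},\qquad s_i=\sum_{n\in W_i}r_n.$$

Split $W_i$ greedily into batches whose $r_n$ have sum in $[1/4,1/2)$, leaving a remainder with sum less than $1/4$. There are at least $2s_i-1/2$ batches. In each batch choose the $b_n$ by (C). Then, for every $\theta\in[0,1/2]$, the indices $n\in S_j$ with $r_n>0$ and $|b_n-\theta|\le r_n$ have total weight at least

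$$\sum_{i\ge0}2^{-i-1}(2s_i-1/2)\ge\sum_{n\in S_j}w_nr_n-1/2\ge1.$$

So each $j\in\mathcal J$ contributes at least one to $\sum_{n\in T}w_n$, and this sum diverges.

*Part (b).* Given $N_j$, put $M=j+1$. By monotonicity,

$$\sum_{M^i\le n<M^{i+1}}a_n/n\le Ma_{M^i},$$

so $\sum_ia_{M^i}=\infty$. Let $r_i=a_{M^i}-\exp(-\sqrt{M^{i-1}})$. We can select finitely many indices $i$, all with $M^{i-1}\ge N_j$ and $r_i>0$, whose $r_i$ have sum at least $1/4$. Take centers $\beta_i$ for these radii from (C), and put $b_n=\beta_i$ for $M^{i-1}<n\le M^i$. Choose $N_{j+1}\ge(j+1)^8$ so that $S_j$ contains all these $n$.

Let $j\in\mathcal J$. Some selected $i$ has $|\beta_i-L^*|\le r_i$, and then $T$ contains every integer in $(M^{i-1},M^i]$. Hence

$$\frac{|T\cap[1,M^i]|}{M^i}\ge1-\frac1{j+1}.$$

Since $\mathcal J$ is infinite, $T$ has upper density one. This proves Theorem 4. ∎

## 5. Proof of Theorem 5.

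Assume (ii). Apply it to $\phi_n\equiv b_n$ with $\epsilon_n\equiv1/m$, and let $m\to\infty$. Any limit point of the resulting pairs $(L^*,a)$ in the compact set $[0,1/2]\times\mathcal A$ satisfies (i).

Now assume (i), and fix an estimate and numbers $\epsilon_n>0$. We construct numbers $b_n$, a nonincreasing sequence $\theta_n$, decreasing sets $V_n$ with $\mu(V_n)=2\theta_n$, and distributions $P_n=(\mu,\eta_n)$. The function $\eta_n$ will equal $1/2$ on $V_n$ and be $\{0,1\}$-valued elsewhere. Start with $\theta_0=1/2$, $V_0=\mathbb R^d$ and $\eta_0\equiv1/2$.

At step $n$, put $b_n=P_{n-1}\phi_n$ and

$$\mathcal K_n=\{(\theta,a)\in[0,1/2]\times\mathcal A:\ |b_m-\theta|\ge a_m\text{ for all }m\le n\}.$$

This set is compact, and it is nonempty by (i), applied to any continuation of $b_1,\ldots,b_n$. Let $\theta_n$ be the largest first coordinate of a point of $\mathcal K_n$. The sets $\mathcal K_n$ decrease, so $\theta_n\le\theta_{n-1}$.

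Since $\mu$ is nonatomic, there is a set $B\subset V_{n-1}$ of measure $2(\theta_{n-1}-\theta_n)$, and $B$ can be cut into any number of cells of equal measure. Put $V_n=V_{n-1}\setminus B$. With sufficiently many cells, Lemma 1 applied to $P_{n-1}$ yields a distribution $P_n$ of the required form such that

$$|P_n\phi_m-P_{n-1}\phi_m|\le2^{-n}\epsilon_m\qquad(m\le n).\tag{10}$$

At each point the value of $\eta_n$ changes at most once, so $\eta=\lim\eta_n$ exists. Let $P=(\mu,\eta)$. Then $\mu\{\eta_n\ne\eta\}\to0$, and

$$L^*(P)=\tfrac12\,\mu\Big(\bigcap_nV_n\Big)=\lim_n\theta_n.$$

By (2) and (10), $|P\phi_m-b_m|\le\sum_{n\ge m}2^{-n}\epsilon_m\le\epsilon_m$ for every $m$.

Choose $a^{(n)}$ with $(\theta_n,a^{(n)})\in\mathcal K_n$, and let $a\in\mathcal A$ be a limit point of the $a^{(n)}$. The pair $(L^*(P),a)$ belongs to every $\mathcal K_m$, because these sets are closed and decreasing. Under $P$, therefore,

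$$R_m\ge|P\phi_m-L^*(P)|\ge|b_m-L^*(P)|-\epsilon_m\ge a_m-\epsilon_m$$

for all $m$. This proves Theorem 5. ∎

## 6. Conclusion.

The failures of a Bayes error estimate are not confined to rare sample sizes. A single distribution forces any prescribed errors with sum less than $1/4$ at all sample sizes at once, and forces an arbitrarily slow rate on a set of upper density one. This is so even when the law of $X$ is known. The thresholds are exactly those that apply to a list of guesses drawn up without data.

In the other direction, a consistent estimate can be accurate to within $1/n$ infinitely often under every distribution. Good accuracy at selected sample sizes, even together with a proof of universal consistency, therefore does not establish a rate of convergence.

## 7. References.

[1] A. Antos, L. Devroye, and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 21, pp. 643–645, 1999.

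[2] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures and Algorithms*, vol. 19, pp. 163–193, 2001.

[3] L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probability Theory and Related Fields*, vol. 71, pp. 271–291, 1986.

[4] T. M. Cover, "Rates of convergence for nearest neighbor procedures," in *Proceedings of the Hawaii International Conference on Systems Sciences*, pp. 413–415, 1968.

[5] J. C. E. Dekker, "A theorem on hypersimple sets," *Proceedings of the American Mathematical Society*, vol. 5, pp. 791–796, 1954.

[6] L. Devroye, "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 4, pp. 154–157, 1982.

[7] L. Devroye, "Another proof of a slow convergence result of Birgé," *Statistics and Probability Letters*, vol. 23, pp. 63–67, 1995.

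[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer-Verlag, New York, 1996.

[9] L. Devroye, D. Schäfer, L. Györfi, and H. Walk, "The estimation problem of minimum mean squared error," *Statistics and Decisions*, vol. 21, pp. 15–28, 2003.

[10] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, New York, 2010.

[11] P. Hertling, R. Hölzl, and P. Janicki, "Regainingly approximable numbers and sets," arXiv:2301.03285, 2023.

[12] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," arXiv:1707.01203, 2017.

[13] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *University of California Publications in Statistics*, vol. 1, pp. 277–330, 1953.

[14] M. M. Müller, Y. Luo, and R. F. Barber, "Are all models wrong? Fundamental limits in distribution-free empirical model falsification," arXiv:2502.06765, 2025.
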